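# Which hierarchies always have an equilibrium? From lower Stackelberg equilibria to partially ordered games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a continuous game with one leader and one follower, lower Stackelberg equilibria exist, are stable under perturbation, and are exactly the subgame perfect outcomes. We ask which patterns of observation among many players preserve these properties. We consider finitely many players who move once, with compact metric action spaces, continuous data, no chance moves and a transitive observation relation. Equilibria are sequentially rational profiles of Borel behavior strategies.

Call a player *exposed* if she has infinitely many actions and at least two observers. Call her *critical* if, in addition, some other player neither observes her nor is observed by her. For any fixed observation order and action spaces with at least two points each, we prove two equivalences. All games have an equilibrium if and only if no player is critical. Equilibrium outcomes are always stable if and only if no player is exposed.

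Without critical players, an extension of the lower Stackelberg equilibrium exists, is stable, and describes the outcomes of the equilibria in which exposed players do not randomize. Outcomes of pure equilibria, with no measurability required, are stable for every transitive relation. For every non-transitive acyclic relation, existence and stability fail in some game.

**Keywords:** Lower Stackelberg equilibrium; Multi-leader multi-follower game; Subgame perfect equilibrium; Information structure; Stability under perturbation.

## 1 Introduction

A *lower Stackelberg equilibrium* (LSE for short), a notion due to Loridan and Morgan [14], is a pair of actions at which the follower replies optimally and the leader pays at most her pessimistic value. Caruso, Ceparano and Morgan [3] proved that LSEs exist, survive passage to the limit in the data, and coincide with the outcomes of subgame perfect Nash equilibria (SPNE for short). They proposed an extension to one leader and several followers. For that setting, Caruso, Ceparano and Quartieri [4] have since obtained an existence result and a characterization of the outcomes.

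Many other arrangements of leaders and followers are in use.

- *Chains.* The players move one after another, each seeing all earlier actions.
- *Stages.* Groups of players move simultaneously, each group seeing the earlier ones.
- *Vertical structures.* Each leader is seen only by her own follower [5], so there may be no proper subgames.
- *Mixed hierarchies.* Sequential and simultaneous relations are combined in a graph, as in [12].

Table 1 collects the closest results. Each concerns a particular arrangement.

| Arrangement | Reference | Result |
|---|---|---|
| Nobody observes anybody | Glicksberg [6] | existence in mixed strategies |
| Chain | Harris [8], Börgers [2] | existence of pure SPNEs, stability of their outcomes |
| Several leaders, one follower | Simon and Zame [18] | existence in mixed strategies |
| One leader, one or several followers | [3], [4] | existence results, description of pure SPNE-outcomes |
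| Vertical structures | Ceparano and Morgan [5] | existence results under passive beliefs |
| Two leaders, then two simultaneous followers | Harris, Reny and Robson [9] | a continuous game with no SPNE |

*Table 1: Existence and stability for particular arrangements.*

After the counterexample in [9], general existence theorems have been obtained by modifying the model or the solution. They use public randomization [9], atomless moves of Nature (He and Sun [10]), information that varies continuously with past actions (Greinecker, Meier and Podczeck [7]), or approximate and finitely additive solutions (Myerson and Reny [17]; Khan, Pedersen and Stinchcombe [13]).

Our aim is to determine when no modification is needed. To our knowledge, this classification question has not been posed before. We answer it for games without chance moves in which each player moves once and observation is transitive. Fix the observation order and compact metric action spaces with at least two points each. Theorem 4.1 states:

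> *Every continuous game has an equilibrium in behavior strategies if and only if each player with infinitely many actions either has at most one observer or is comparable, in the observation order, with all other players.*

It also states that the set of all equilibrium outcomes is always stable exactly when each player with infinitely many actions has at most one observer. For example, let all action spaces be intervals. Any number of competing two-level chains always has an equilibrium. One three-level chain facing a single outside player may have none, and the same is true of two simultaneous leaders followed by two sequential followers.

The positive half rests on extending the inequality that defines an LSE. For games played in stages, existence could also be assembled from the methods of [8, 18], but a general order offers no subgames on which to argue by induction. The negative half develops the example of [9] into one that works for every order and every choice of action spaces violating the condition.

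Section 2 recalls the two-level results and presents the model. Section 3 extends the LSE and proves its properties. Section 4 contains the classification and the results on pure strategies and transitivity. Section 5 lists open questions.

## 2 Starting point: existence and stability in hierarchical games

### 2.1 On two-level games

Let the leader choose $x\in X$ and the follower choose $y\in\mathcal Y(x)$, with respective costs $l$ and $f$. Put $\Psi(x)=\arg\min_{y\in\mathcal Y(x)}f(x,y)$. An LSE is a pair $(\bar x,\bar y)$ with

$$\bar x\in X,\qquad \bar y\in\Psi(\bar x),\qquad l(\bar x,\bar y)\le\inf_{x\in X}\sup_{y\in\Psi(x)}l(x,y).\tag{1}$$

**Theorem 2.1** (from Proposition 3.1 and Theorems 3.1 and 4.1 in [3]). *Let $X$ be non-empty and compact, let $\mathcal Y$ be continuous with non-empty compact values, and let $l,f$ be continuous, all in Euclidean spaces. The LSEs form a non-empty closed set, equal to the set of pure SPNE-outcomes. If costs and constraint sets converge uniformly, within a fixed compact set, then limits of LSEs are LSEs.*

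### 2.2 On partially ordered games

**Definition 2.1** A *hierarchy* consists of a finite set $I$ of players, a strict partial order $\prec$ on $I$, and non-empty compact metric action spaces $\Omega_i$. If $j\prec i$, then $i$ is an *observer* of $j$. Two distinct incomparable players are *rivals*. A player is *exposed* if her action space is infinite and she has at least two observers. She is *critical* if she is exposed and has a rival.

Write $P_i=\{j\mid j\prec i\}$, $\Omega_S=\prod_{i\in S}\Omega_i$ and $\Omega=\Omega_I$. An empty product is a point. Elements of $\Omega_{P_i}$ are the *histories* of $i$. When a function of a history is evaluated at a longer profile, the extra coordinates are ignored. The set $\Delta(Z)$ of Borel probability measures on $Z$ carries the weak topology.

A *family of games* $\Gamma(t)$, with $t$ in a compact metric space $T$, is given by:

- continuous costs $f_i\colon T\times\Omega\to\mathbb R$;
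- continuous constraint maps $\mathcal X_i\colon T\times\Omega_{P_i}\rightrightarrows\Omega_i$ with non-empty compact values.

A single game is the case where $T$ is a point. A uniformly convergent sequence of perturbed games is the case $T=\mathbb N\cup\{\infty\}$. A set of outcomes depending on $t$ is *stable* if it has closed graph.

A *strategy* of $i$ in $\Gamma(t)$ is a Borel map $\sigma_i\colon\Omega_{P_i}\to\Delta(\Omega_i)$ with $\sigma_i(h)$ concentrated on $\mathcal X_i(t,h)$. Drawing the actions in any order that extends $\prec$ gives the *outcome* of the profile $\sigma$, an element of $\Delta(\Omega)$. Let $U_i(a\mid h)$ be the expected cost of $i$ when the actions of $P_i$ are frozen at $h$, player $i$ chooses $a$, and everybody else follows $\sigma$.

**Definition 2.2** A profile $\sigma$ is an *equilibrium* of $\Gamma(t)$ if, for every $i$ and every $h\in\Omega_{P_i}$, the measure $\sigma_i(h)$ is concentrated on $\arg\min_{a\in\mathcal X_i(t,h)}U_i(a\mid h)$.

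**Remark 2.1** By transitivity, the actions of $P_i$ can be drawn first and that of $i$ next. Hence $U_i(a\mid h)$ is a version of the conditional expected cost given $(h,a)$. Definition 2.2 is therefore sequential rationality, with Bayes' rule on the path and passive beliefs off it. For games played in stages it is the usual SPNE in behavior strategies.

Besides Berge's maximum theorem, we use four standard facts. All spaces in them are compact metric.

- **(T1)** A Borel subset of $S\times Z$ whose sections over $S$ are non-empty and compact has a Borel selection [11, Theorem 18.18].
- **(T2)** If $s\mapsto\mu_s\in\Delta(X\times Y)$ is Borel, with marginals $\nu_s$ on $X$, then $\mu_s(dx,dy)=\nu_s(dx)\kappa(dy\mid s,x)$ for a kernel $\kappa$ that is Borel in $(s,x)$ [1, Proposition 7.27].
- **(T3)** A simultaneous game with finitely many players, compact action sets and continuous costs has a mixed Nash equilibrium [6].
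- **(T4)** If $\phi$ is bounded and upper semicontinuous on $S\times Z$, $s_n\to s$ and $\lambda_n\to\lambda$, then $\limsup_n\int\phi(s_n,\cdot)\,d\lambda_n\le\int\phi(s,\cdot)\,d\lambda$. This is the portmanteau theorem for $\delta_{s_n}\otimes\lambda_n$.

## 3 Lower Stackelberg equilibrium of a hierarchy

### 3.1 Hierarchies without exposed players

Throughout this subsection no player is exposed. Divide $I$ into three sets:

- $F$, the *followers*, who have no observer;
- $L$, the *leaders*, who have an infinite action space and exactly one observer;
- $J$, the remaining players, all of whom have finite action spaces.

If $j\prec i$ and $i\notin F$, then $j$ has two observers, so $j\in J$. Thus the players in $J\cup L$ observe only players in $J$, and the observer of a leader is a follower. For $k\in F$, put $J_k=P_k\cap J$ and $L_k=P_k\cap L$. The sets $L_k$ are disjoint and cover $L$, and $P_i\subseteq J_k$ for $i\in L_k$.

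A *plan* $p$ consists of measures

$$\nu_i^g\in\Delta(\Omega_i)\quad(i\in J\cup L,\ g\in\Omega_{P_i}),\qquad \mu_k^h\in\Delta(\Omega_{L_k}\times\Omega_k)\quad(k\in F,\ h\in\Omega_{J_k}),$$

such that the marginal of $\mu_k^h$ on $\Omega_{L_k}$ is $\bigotimes_{i\in L_k}\nu_i^h$. There are finitely many indices, and the marginal condition is closed. So the plans form a compact metrizable space $\Pi$.

Let $S\subseteq J$ contain $P_j$ for all $j\in S$. For $g\in\Omega_S$ and $z\in\Omega_J$, set

$$\pi(z\mid g)=\mathbf 1_{\{z_S=g\}}\prod_{j\in J\setminus S}\nu_j^z(z_j).$$

We write $\pi(z)$ when $S=\emptyset$, and $\pi(h\mid g)$ for the marginal probability of $h\in\Omega_{J_k}$. The *outcome* of the plan is

$$O(p)=\sum_{z\in\Omega_J}\pi(z)\,\delta_z\otimes\bigotimes_{k\in F}\mu_k^z .$$

Omitting $(t,p)$ from the notation, define the reduced costs

$$u_j(g,a)=\sum_z\pi(z\mid g,a)\int f_j(t,z,\cdot)\,d\bigotimes_{k\in F}\mu_k^z\qquad(j\in J),$$

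$$u_i(h,x,y)=\sum_z\pi(z\mid h)\int f_i(t,z,x,y,\cdot)\,d\bigotimes_{k'\ne k}\mu_{k'}^z\qquad(k\in F,\ i\in L_k\cup\{k\}).$$

Here $(g,a)\in\Omega_{P_j}\times\Omega_j$ and $(h,x,y)\in\Omega_{J_k}\times\Omega_{L_k}\times\Omega_k$. The map $O$ and the reduced costs are jointly continuous in all variables, including $(t,p)$.

For $k\in F$ and $i\in L_k$, put

$$\Psi_k(h,x)=\operatorname*{arg\,min}_{y\in\mathcal X_k(t,h,x)}u_k(h,x,y),\qquad \omega_i(h,x)=\max_{y\in\Psi_k(h,x)}u_i(h,x,y).$$

By Berge's theorem, $\Psi_k$ has non-empty values and closed graph, and $\omega_i$ is upper semicontinuous, again jointly with $(t,p)$. With $\nu_{-i}^h=\bigotimes_{i'\in L_k\setminus\{i\}}\nu_{i'}^h$, define

$$v_i(g)=\sum_h\pi(h\mid g)\int u_i(h,\cdot)\,d\mu_k^h,\qquad W_i(g,a)=\sum_h\pi(h\mid g)\int\omega_i(h,a,x_{-i})\,\nu_{-i}^h(dx_{-i}).$$

These are the planned cost of leader $i$ at $g$ and her pessimistic cost of choosing $a$ there.

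**Definition 3.1** A plan is a *lower Stackelberg plan* of $\Gamma(t)$ if the following hold for all $j\in J$, $k\in F$, $i\in L_k$ and all indices $g,h$.

- **(LS1)** $\nu_j^g$ is concentrated on $\arg\min_{a\in\mathcal X_j(t,g)}u_j(g,a)$.
- **(LS2)** $\mu_k^h$ is concentrated on the graph of $\Psi_k(h,\cdot)$.
- **(LS3)** $\nu_i^g$ is concentrated on $\mathcal X_i(t,g)$ and, for every continuous $\theta\colon\Omega_i\to\mathbb R$,
$$\sum_h\pi(h\mid g)\int\theta(x_i)\,[u_i(h,x,y)-v_i(g)]\,\mu_k^h(dx,dy)=0.$$
- **(LS4)** $v_i(g)\le\inf_{a\in\mathcal X_i(t,g)}W_i(g,a)$.

The set of these plans is $\mathcal L(t)$. The elements of $\mathcal E(t)=O(\mathcal L(t))$ are the *LSEs* of $\Gamma(t)$.

**Remark 3.1** Condition (LS3) makes a leader indifferent among the actions she uses. For one leader, one follower and Dirac measures, Definition 3.1 reduces to (1).

**Proposition 3.1.** *The map $\mathcal L$ has closed graph.*

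*Proof.* Let $(t_n,p_n)\to(t,p)$ with $p_n\in\mathcal L(t_n)$. The sets in (LS1), in (LS2) and in the first part of (LS3) have closed graphs in $(t,p)$. Applying (T4) to their indicator functions shows that these conditions hold in the limit. The equality in (LS3) passes to the limit by continuity.

For (LS4), take $a\in\mathcal X_i(t,g)$ and choose $a_n\in\mathcal X_i(t_n,g)$ with $a_n\to a$. Marking the quantities at $(t_n,p_n)$ by $n$, we obtain from (T4)

$$v_i(g)=\lim_n v_i^n(g)\le\limsup_n W_i^n(g,a_n)\le W_i(g,a).\qquad\square$$

A strategy profile $\sigma$ *induces* a plan: take $\nu_i^g=\sigma_i(g)$, and let $\mu_k^h$ have conditional law $\sigma_k(h,x)$ given $x$. Given the actions of $J$, the groups $L_k\cup\{k\}$ play independently. Also, $\pi(z\mid g)=\pi(z_{J_k}\mid g)\,\pi(z\mid z_{J_k})$ when $g$ is a history of $i\in L_k$. Consequently,

$$U_j(a\mid g)=u_j(g,a),\qquad U_k(y\mid h,x)=u_k(h,x,y),\tag{2}$$

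$$U_i(a\mid g)=\sum_h\pi(h\mid g)\iint u_i(h,a,x_{-i},y)\,\sigma_k(dy\mid h,a,x_{-i})\,\nu_{-i}^h(dx_{-i}).\tag{3}$$

The left side of the equality in (LS3) is then $\int\theta(a)[U_i(a\mid g)-v_i(g)]\,\nu_i^g(da)$. So that equality holds for all $\theta$ if and only if

$$U_i(\cdot\mid g)=v_i(g)\qquad\nu_i^g\text{-almost everywhere.}\tag{4}$$

The next proof combines the pessimistic punishments of [3] with the modification on null sets used by Simon and Zame [18]. A *Borel family of equilibria* is a choice of an equilibrium of each $\Gamma(t)$ whose strategies are jointly Borel in $t$ and the history.

**Proposition 3.2.** *The following hold:*

i) *every equilibrium of $\Gamma(t)$ induces a plan in $\mathcal L(t)$;*

ii) *every Borel selection $t\mapsto p(t)$ of $\mathcal L$ is induced by a Borel family of equilibria.*

*Proof. Proof of i).* Conditions (LS1) and (LS2) follow from (2). For a leader, $U_i(\cdot\mid g)$ equals its feasible minimum almost everywhere and has mean $v_i(g)$. This gives (4), hence (LS3). For each feasible $a$, formula (3) and the follower's optimality give $v_i(g)\le U_i(a\mid g)\le W_i(g,a)$. This is (LS4).

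*Proof of ii).* All quantities are evaluated at $(t,p(t))$, and all choices below are jointly Borel with $t$.

Use (T2) to disintegrate $\mu_k^h$, obtaining $\kappa_k(h,x)\in\Delta(\Omega_k)$. Consider the Borel set where $\kappa_k(h,x)$ is not concentrated on $\Psi_k(h,x)$. By (LS2), its section at each $(t,h)$ is null. On this set, replace $\kappa_k$ by the Dirac measure at a Borel selection of $\Psi_k$.

For each $i\in L_k$, use (T1) to choose a Borel map $y_i$ with

$$y_i(h,x)\in\Psi_k(h,x),\qquad u_i(h,x,y_i(h,x))=\omega_i(h,x).$$

Let $U_i^\kappa$ be given by (3) with $\kappa_k$ in place of $\sigma_k$, and put

$$N_i(g)=\{a\in\Omega_i\mid U_i^\kappa(a\mid g)\ne v_i(g)\}.$$

By (4), $\nu_i^g(N_i(g))=0$. Set $\sigma_i(g)=\nu_i^g$ for $i\in J\cup L$, and

$$\sigma_k(h,x)=\begin{cases}\delta_{y_i(h,x)}&\text{if $i$ is the only member of $L_k$ with }x_i\in N_i(h),\\ \kappa_k(h,x)&\text{if there is no such unique member.}\end{cases}$$

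The change from $\kappa_k$ occurs on a null set, so $\sigma$ induces $p(t)$. The players in $J\cup F$ are optimal at every history, by (2), (LS1) and the construction.

Fix a leader $i\in L_k$ and a history $g$. Almost surely, no other leader $i'$ plays in her set $N_{i'}$. Hence (3) gives

$$U_i(a\mid g)=v_i(g)\ \text{ for }a\notin N_i(g),\qquad U_i(a\mid g)=W_i(g,a)\ \text{ for }a\in N_i(g).$$

By (LS4), no feasible action costs less than $v_i(g)$. Thus $\nu_i^g$ is concentrated on optimal actions. □

**Proposition 3.3.** *The set $\mathcal L(t)$ is non-empty for every $t$.*

*Proof.* Fix $t$. For each leader $i$ and each of her finitely many histories $g$, choose non-empty finite sets $X_i^n(g)\subseteq\mathcal X_i(t,g)$ converging to $\mathcal X_i(t,g)$ in the Hausdorff metric. Leave all other data unchanged. This defines a family over $\mathbb N\cup\{\infty\}$. By compactness of $\Pi$ and Propositions 3.1 and 3.2 i), it suffices to find an equilibrium for each finite $n$.

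Form a simultaneous game with finitely many agents:

- one agent $(i,g)$ for each $i\in J\cup L$ and $g\in\Omega_{P_i}$;
- one agent $(k,h,x)$ for each $k\in F$, $h\in\Omega_{J_k}$ and $x\in\prod_{i\in L_k}X_i^n(h)$.

Each agent chooses an action that is feasible at its history. Its cost is that of its player in the play where this history is frozen and all remaining actions are supplied by the agents. Such plays call only on agents in the list. Which agents are called depends only on choices from finite sets, so the costs are continuous.

By (T3), there is a mixed Nash equilibrium. It determines a plan and gives optimal behavior at every listed history. At the other histories of a follower $k$, use a Borel selection of $\Psi_k$. This affects neither the plan nor the cost of a feasible action at a listed history. The resulting profile is an equilibrium. □

### 3.2 Hierarchies without critical players

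Now assume only that no player is critical. We define the set $\mathcal E(t)$ of LSEs by induction on $|I|$.

**(a)** If no player is exposed, use Definition 3.1.

Otherwise, each exposed player is comparable with every other player. Let $e$ be the first exposed player in the order. There are two further cases.

**(b)** *$P_e$ is empty.* Everyone in $I'=I\setminus\{e\}$ observes $e$. These players face a family of games with parameter $(t,x)\in T\times\Omega_e$, whose LSEs form the sets $\mathcal E'(t,x)$. Put $l(t,x,\lambda)=\int f_e(t,x,\cdot)\,d\lambda$. Then $\mathcal E(t)$ consists of the measures $\delta_x\otimes\lambda$ such that

$$x\in\mathcal X_e(t),\qquad\lambda\in\mathcal E'(t,x),\qquad l(t,x,\lambda)\le\inf_{x'\in\mathcal X_e(t)}\ \sup_{\lambda'\in\mathcal E'(t,x')}l(t,x',\lambda').\tag{5}$$

**(c)** *$P_e$ is non-empty.* Its members have at least two observers and are not exposed, so $Z=\Omega_{P_e}$ is finite. Everyone in $I'=I\setminus P_e$ observes all of them. Let $\mathcal E'(t,z)$ be the set of LSEs of the game among $I'$ that follows $z\in Z$.

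Given $\lambda=(\lambda_z)_{z\in Z}\in\Delta(\Omega_{I'})^Z$, consider the finite game among $P_e$ with costs $\int f_j(t,z,\cdot)\,d\lambda_z$. Let $\mathcal E_0(t,\lambda)$ be its set of LSEs, given by (a). Then $\mathcal E(t)$ consists of the measures $\sum_z\rho(z)\,\delta_z\otimes\lambda_z$ such that

$$\lambda_z\in\mathcal E'(t,z)\ \text{ for all }z\in Z,\qquad\rho\in\mathcal E_0(t,\lambda).\tag{6}$$

In both cases the members of $I'$ keep their observers and rivals. So $I'$ has no critical player, and the recursion is well defined. Condition (5) is (1) with the follower's best replies replaced by the LSEs of the rest of the hierarchy.

**Theorem 3.1.** *Assume that no player is critical. For every family of games:*

i) *$\mathcal E(t)$ is non-empty for every $t$;*

ii) *$\mathcal E$ is stable;*

iii) *$\mathcal E(t)$ is the set of outcomes of the equilibria of $\Gamma(t)$ in which exposed players never randomize;*

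iv) *every Borel selection of $\mathcal E$ is the outcome of a Borel family of such equilibria.*

*Proof.* We use induction on $|I|$. Applying iv) to a one-point parameter space shows that every LSE is an outcome of the kind described in iii). So only the reverse inclusion in iii) needs a separate argument.

*Case (a).* The graph of $\mathcal E$ is a continuous image of the compact graph of $\mathcal L$. By (T1), a Borel selection of $\mathcal E$ lifts to one of $\mathcal L$. All four assertions follow from Propositions 3.1–3.3.

In the other two cases, each member of $I'$ observes all of $I\setminus I'$. A profile is therefore an equilibrium exactly when every continuation among $I'$ is an equilibrium and the earlier players are optimal given the continuation outcomes.

*Case (b).* By induction, the pairs $(x,\lambda)$ satisfying the first two conditions in (5) form a non-empty compact set. A minimizer of $l(t,\cdot,\cdot)$ on it satisfies the third. This proves i).

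The function $\omega(t,x)=\max_{\lambda\in\mathcal E'(t,x)}l(t,x,\lambda)$ is upper semicontinuous, since $\mathcal E'$ has compact graph. As $\mathcal X_e$ is lower semicontinuous, $t\mapsto\inf_{x\in\mathcal X_e(t)}\omega(t,x)$ is upper semicontinuous too. Thus (5) defines a compact set of triples $(t,x,\lambda)$, which proves ii).

Take an equilibrium as in iii), in which $e$ plays $x$. By induction, its continuation outcome $\lambda_{x'}$ belongs to $\mathcal E'(t,x')$ for every $x'$. For feasible $x'$,

$$l(t,x,\lambda_x)\le l(t,x',\lambda_{x'})\le\omega(t,x').$$

So its outcome satisfies (5).

For iv), let $\delta_{x(t)}\otimes\lambda(t)$ be a Borel selection of $\mathcal E$. By (T1), choose a Borel selection of $\mathcal E'(t,x)$ attaining $\omega(t,x)$. Replace its value by $\lambda(t)$ on the Borel set $\{x=x(t)\}$. By induction, the resulting selection is the outcome of a Borel family of continuation equilibria in which exposed players never randomize. By (5), the action $x(t)$ is optimal for $e$.

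*Case (c).* Let $R$ be the set of triples $(t,\lambda,\rho)$ satisfying (6). By induction and case (a), it is compact and has a non-empty section at each $t$. The graph of $\mathcal E$ is a continuous image of $R$, which proves i) and ii).

For an equilibrium as in iii), the continuation outcomes $\lambda_z$ lie in $\mathcal E'(t,z)$ by induction. The players in $P_e$ play an equilibrium of the associated finite game. So (6) holds.

For iv), use (T1) to lift a Borel selection of $\mathcal E$ to a Borel map $t\mapsto(t,\lambda(t),\rho(t))\in R$. Implement $(t,z)\mapsto\lambda_z(t)$ by induction. Next, apply case (a) to the finite games, with parameter space $R$ and selection $(t,\lambda,\rho)\mapsto\rho$. Composing these strategies with the lifted map gives the strategies of the players in $P_e$. □

## 4 From lower Stackelberg equilibria to a classification of hierarchies

### 4.1 Exposed and critical players

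In this subsection every action space has at least two points. The games we construct are unconstrained, that is, $\mathcal X_i=\Omega_i$.

Let $A$ be exposed. Choose distinct points $a_n\ne a_0$ of $\Omega_A$, $n\ge1$, converging to $a_0$, and put $r(a)=d(a,a_0)$. By Tietze's theorem there is a continuous $\alpha\colon\Omega_A\to\mathbb R$ with

$$\alpha(a_0)=0,\qquad\alpha(a_n)=(-1)^n r(a_n).$$

On a metric space with two distinct points $b_+,b_-$, the function

$$b\longmapsto\frac{d(b,b_-)-d(b,b_+)}{d(b,b_-)+d(b,b_+)}\tag{7}$$

is continuous and takes values in $[-1,1]$. It equals $1$ only at $b_+$, and $-1$ only at $b_-$.

Choose two observers $C,D$ of $A$, named so that $C$ does not observe $D$. Let $\gamma$ and $\eta$ be functions of type (7) on $\Omega_C$ and $\Omega_D$. Viewing all these as functions on $\Omega$, set

$$f_C=-\alpha\gamma-\eta,\qquad f_D=-\alpha\eta.\tag{8}$$

With these costs, $A$ can correlate her observers through actions arbitrarily close to $a_0$. The following lemma shows that they cannot reproduce the correlation at $a_0$, even if $D$ observes $C$.

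**Lemma 4.1.** *In any equilibrium of an unconstrained game satisfying (8):*

i) *at histories with $\alpha\ne0$, players $C$ and $D$ choose $\gamma=\operatorname{sgn}\alpha$ and $\eta=\operatorname{sgn}\alpha$;*

ii) *if the outcome satisfies $\alpha=0$ and $\gamma=\eta$ almost surely, then $\gamma$ is $\sigma_C(h)$-almost surely constant at every history $h$ of $C$ that has positive probability.*

*Proof. Proof of i).* The assertion for $D$ is immediate from (8). Hence the action of $C$ does not affect $\eta$ when $\alpha\ne0$, and $C$ minimizes $-\alpha\gamma$.

*Proof of ii).* By Remark 2.1, for $\sigma_C(h)$-almost every action $c$,

$$U_C(c\mid h)=-\mathbb E[\eta\mid h,c]=-\gamma(c).$$

Almost all these actions are optimal, so they have the same cost. □

**Theorem 4.1.** *Fix a hierarchy in which every action space has at least two points.*

i) *The set of equilibrium outcomes is stable for every family of games if and only if no player is exposed.*

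ii) *Every game has an equilibrium if and only if no player is critical.*

*Both failures occur in unconstrained games. In i), the set of equilibrium outcomes of a single game already fails to be closed.*

*Proof.* Sufficiency in both parts follows from Theorem 3.1. For necessity, call a player $j$ a *bystander* if her cost is $d(x_j,o_j)$ for a fixed $o_j\in\Omega_j$. In equilibrium she chooses $o_j$ at every history.

*Proof of i).* Let $A$ be exposed. Use (8), put $f_A=0$, and make everyone outside $\{A,C,D\}$ a bystander. Let $C,D$ choose $\gamma=\eta=1$ when $\alpha\ge0$, and $\gamma=\eta=-1$ otherwise. Let $A$ randomize equally between $a_{2n}$ and $a_{2n+1}$. This is an equilibrium for each $n\ge1$.

The outcomes converge to a measure under which $A$ plays $a_0$, the bystanders are constant, and $(\gamma,\eta)$ equals $(1,1)$ or $(-1,-1)$ with equal probability. The history of $C$ is then deterministic. By Lemma 4.1 ii), this measure is not an equilibrium outcome.

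*Proof of ii).* Let $A$ be critical and let $B$ be a rival of $A$. By transitivity, $B$ observes neither $C$ nor $D$. Let $\beta$ be a function of type (7) on $\Omega_B$. Use (8) together with

$$f_A=r^2+\alpha\beta-|\alpha|(1-\beta^2)+(1-\gamma\eta),\qquad f_B=-\gamma(1+2\beta)-\beta^2.\tag{9}$$

Make everyone outside $\{A,B,C,D\}$ a bystander.

Suppose that an equilibrium exists. Players $A$ and $B$ observe only bystanders, so each has a single history on the path, which we omit from the notation. Neither can affect the other's action. Put $m=\mathbb E\beta$ and $q=\mathbb E(1-\beta^2)\ge0$. Then

$$U_A(a)=r(a)^2+\alpha(a)m-|\alpha(a)|q+w(a),\tag{10}$$

where $w(a)\ge0$ is the expectation of $1-\gamma\eta$ after $a$. By Lemma 4.1 i), $w(a)=0$ whenever $\alpha(a)\ne0$.

*Claim 1: $m=q=0$.* Suppose not. For large $n$ with $\alpha(a_n)m\le0$,

$$U_A(a_n)=r(a_n)^2-r(a_n)(|m|+q)<0.$$

Thus $A$ almost surely chooses an action of negative cost, and such actions have $\alpha\ne0$. It follows that $\gamma=\operatorname{sgn}\alpha$, whatever $B$ does. With $s=\mathbb E\operatorname{sgn}\alpha$,

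$$U_B(b)=-s(1+2\beta(b))-\beta(b)^2.$$

This is strictly concave in $\beta$, so only $b_+$ and $b_-$ can be optimal. Hence $q=0$, and therefore $m\ne0$.

Now negativity in (10) forces $\alpha m<0$, so $s=-\operatorname{sgn}m$. The unique optimal action of $B$ then has $\beta=s$. This gives $m=-\operatorname{sgn}m$, a contradiction.

*Claim 2: $A$ plays $a_0$, and $\gamma=\eta\in\{-1,1\}$ almost surely.* By Claim 1, $U_A=r^2+w\ge0$, while $U_A(a_n)=r(a_n)^2\to0$. An optimal action must therefore have cost zero. So $A$ plays $a_0$ and $w(a_0)=0$, which means $\gamma\eta=1$ almost surely.

*Claim 3: $B$ is not playing optimally.* By Claim 1, $B$ plays $b_+$ and $b_-$ with probability $1/2$ each. By Claim 2, each of these actions determines a history of $C$ that has positive probability. By Lemma 4.1 ii), after $b_\pm$ the variable $\gamma$ equals a constant $s_\pm\in\{-1,1\}$. Hence

$$U_B(b_+)=-3s_+-1\in\{-4,2\},\qquad U_B(b_-)=s_--1\in\{-2,0\}.$$

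The two actions have different costs, so they cannot both be optimal. This contradiction shows that no equilibrium exists. □

**Remark 4.1** The guessing mechanism in (9) comes from Harris, Reny and Robson [9], where the rival has two actions and the observers move simultaneously. Luttmer and Mariotti [15] obtained non-existence with sequential moves and Nature. Here the term $-\eta$ in $f_C$ handles sequential observers. The terms in $\beta^2$ prevent a rival with a connected action space from restoring indifference through intermediate actions.

The proof uses beliefs only at histories of positive probability, since the choices of the bystanders and those in Lemma 4.1 i) are forced under any belief. Thus necessity does not depend on passive beliefs off the path.

**Corollary 4.1.** *Suppose that all action spaces are infinite. Every game on the hierarchy has an equilibrium if and only if the hierarchy has the following form.*

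- *First comes a possibly empty chain, each member of which is observed by all later players.*
- *Then come disjoint groups, each consisting of one follower and any number of leaders, possibly zero. Within these groups, the only observations are those of each follower on his own leaders.*

*Proof.* In a hierarchy of this form, members of the chain have no rivals and all other players have at most one observer. So nobody is critical.

Conversely, suppose nobody is critical. The exposed players are comparable with everyone, and every predecessor of an exposed player is exposed. They therefore form an initial chain. Each remaining player has at most one observer, who by transitivity has none. This gives the groups. Now apply Theorem 4.1 ii). □

In particular, every game on a hierarchy with at most three players has an equilibrium, whatever the compact action spaces, because a critical player needs two observers and a rival.

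### 4.2 Pure strategies and the role of transitivity

As in [3], a *pure equilibrium* is a profile of arbitrary maps $\varphi_i$, with $\varphi_i(h)\in\mathcal X_i(t,h)$, that is optimal at every history. No measurability is required, because no expectation is taken. Pure equilibria need not exist, but their outcomes are always stable. For chains this is known [2, 3].

**Theorem 4.2.** *For every hierarchy and every family of games, the set of outcomes of pure equilibria is stable.*

*Proof.* Let $t_n\to t$, and let $\varphi^n$ be pure equilibria of $\Gamma(t_n)$ with outcomes $x^n\to\bar x$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

By induction along $\prec$, we define a strategy $\varphi_i$ and, for each $x\in\Omega$, points $\xi_i^n(x)\in\Omega_i$. These points will depend only on the coordinates of $x$ in $P_i\cup\{i\}$ and will satisfy $\lim_{\mathcal U}\xi_i^n(x)=x_i$. First put

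$$\varphi_i(x_{P_i})=\lim_{\mathcal U}\varphi_i^n\big(\xi_{P_i}^n(x)\big).$$

By transitivity, the right side depends only on $x_{P_i}$. It is feasible because $\mathcal X_i$ has closed graph. Then define $\xi_i^n(x)$ to be:

- $\varphi_i^n(\xi_{P_i}^n(x))$, if $x_i=\varphi_i(x_{P_i})$;
- a point of $\mathcal X_i(t_n,\xi_{P_i}^n(x))$ nearest to $x_i$, if $x_i$ is any other point of $\mathcal X_i(t,x_{P_i})$;
- $x_i$, otherwise.

In each case the limit along $\mathcal U$ is $x_i$. In the second case this uses the continuity of $\mathcal X_i$.

Fix $i$, a history $h$ and an action $a\in\mathcal X_i(t,h)$. Let $x$ be the play with $P_i$ frozen at $h$ and all others following $\varphi$. Define $x'$ in the same way, except that $i$ plays $a$.

The profiles $\xi^n(x)$ and $\xi^n(x')$ agree on $P_i$. In the first, everyone outside $P_i$ follows $\varphi^n$. In the second, the same holds except possibly for $i$, who takes a feasible action. Hence

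$$f_i(t_n,\xi^n(x))\le f_i(t_n,\xi^n(x')).$$

Taking limits along $\mathcal U$ gives $f_i(t,x)\le f_i(t,x')$. So $\varphi$ is a pure equilibrium. Finally, if $x$ is its outcome, then $\xi^n(x)=x^n$ for every $n$, and so $x=\bar x$. □

Without transitivity, a definition of equilibrium must specify beliefs about unobserved earlier moves. The next example does not depend on that choice. It adapts the familiar non-existence mechanism of continuous signaling games; see Manelli [16].

**Proposition 4.1.** *On every acyclic, non-transitive observation relation there is a continuous game with compact action spaces that has no sequentially rational profile, whatever the beliefs. It is a uniform limit of games that have pure sequentially rational profiles, whatever the beliefs. Hence existence, stability and pure stability all fail.*

*Proof.* There are players $1,2,3$ such that $2$ observes $1$, and $3$ observes $2$ but not $1$. Give them the action space $[-1,1]$, and give everyone else a single action. Put

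$$f_1=0,\qquad f_2=x_2^2-x_1x_3,\qquad f_3=-x_2x_3.$$

Beliefs are irrelevant: player 2 knows $x_1$, and the cost of player 3 does not involve it.

Player 3 must choose $\operatorname{sgn}x_2$ when $x_2\ne0$. Let $m$ be his mean action after $x_2=0$. After $x_1=s\in\{-1,1\}$, the infimum of player 2's cost is $-1$. It is attained only if $x_2=0$ and $sm=1$. This cannot hold for both values of $s$.

Now add the Tikhonov term $x_3^2/(2n)$ to $f_3$. The unique reply of player 3 is the projection of $nx_2$ onto $[-1,1]$, which is continuous. Player 2 then has an optimal action after every $x_1$, and by (T1) it can be chosen in a Borel way. So each perturbed game has a pure sequentially rational profile. Their outcomes have an accumulation point, whereas the limit game has no such profile. □

## 5 Conclusions

For continuous games without chance moves, in which each player moves once and observation is transitive, we have determined which orders and action spaces guarantee an equilibrium, and which guarantee stability of all equilibrium outcomes. With at least two actions per player, whenever existence is guaranteed the extended LSE provides a non-empty stable set of equilibrium outcomes. Thus the approach of [3] through pessimistic values reaches every such hierarchy for which a general existence theorem is possible.

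Several questions remain open here.

- Our constraints depend only on observed actions, so constraints coupling rivals, as in [4], are not covered.
- Non-transitive relations with prescribed action spaces are not classified, nor are games in which a player moves several times.
- The costs in (9) need not be convex in the players' own actions, and convexity might enlarge the class of hierarchies with guaranteed existence.
- It would be interesting to know whether payoff-irrelevant messages, which restore existence in signaling games [16], do so in every partially ordered hierarchy.
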